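# Convergence of Asynchronous Subgradient Push: A Short Proof for Smooth, Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous Subgradient-Push lets a network of agents minimize a sum of local objectives without waiting for one another. Assran analyzed it for strongly convex objectives with Lipschitz gradients, a strongly connected network, bounded delays, and small constant or diminishing non-summable step-sizes. His main theorem places a subsequence of each agent's iterates near the global minimizer. We give a short, self-contained proof under the same assumptions, using one walk in the communication graph, one invariant inequality, and two scalar recursions. The proof controls the whole sequence of iterates, permits larger step-sizes, and does not need square-summability. For vanishing step-sizes it gives the radius $L/m$, where $L$ bounds the gradients that the agents evaluate and $m$ is the modulus of strong convexity. A separate short argument finds the best constant in this radius when the step-sizes are also non-increasing and every agent takes a gradient step once or more in every $\tau$ time indices.

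## CHAPTER 1. Introduction

### 1.1 Motivation

When agents work at different speeds, the faster ones pull the network towards their own minimizers. The main theorem of Assran's thesis [1] bounds the resulting error. Its proof involves the ergodic theory of matrix products, a specially chosen subsequence of time indices, and an argument by contradiction.

There is a more direct reason for the bound. The agents come to agree on a point at which every local gradient has norm at most $L$. Strong convexity places such a point within $L/m$ of the minimizer, whatever the order of the updates. This paper turns that observation into a complete proof.

### 1.2 Problem Formulation

A network of $n$ agents seeks the minimizer $x^\star$ of

$$F(x):=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1.1}$$

Each $f_i$ is $m$-strongly convex with an $M$-Lipschitz gradient. The network is strongly connected, message delays are bounded, and each agent updates at least once in every $\tau$ time indices. Agent $i$ holds the estimate $z_i[k]$ at time index $k$.

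Put $K:=(\tau-1)(n-1)$, and let $L>0$ bound the gradients $\nabla f_i(z_i[k])$. For small, non-increasing step-sizes with $\sum\alpha[k]=\infty$ and $\sum\alpha[k]^2<\infty$, the main theorem [1, Theorem 2] states that

$$\liminf_{k\to\infty}\|z_i[k]-x^\star\|<\frac Lm\sqrt{2K}. \tag{1.2}$$

When $K=0$, the strict inequality cannot be read literally. The remark following the theorem in [1] identifies the intended conclusion, convergence to $x^\star$, and that is what we prove in this case. Theorems 3 and 4 of [1] are the companion statements for a constant step-size.

### 1.3 Related Work

**Push-Sum Optimization.** Push-Sum is due to Kempe, Dobra and Gehrke [5]. Nedić and Olshevsky [6, 7] introduced Subgradient-Push. They also set out the plan that both [1] and this paper follow: bound the iterates, treat the gradients as perturbations of Push-Sum, and study the network average.

**Consensus with Delays.** Virtual nodes, and the positivity of the agents' rows in long matrix products, appear in Hadjicostis and Charalambous [4] and in Olshevsky, Paschalidis and Spiridonoff [8]. Tian, Sun and Scutari [12] analyze a related perturbed protocol. Our Lemma 1.1 is a positivity statement of this known kind. The step from positivity to contraction is Doeblin's classical argument; see [10].

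**Contraction Arguments.** The contraction property of a gradient step is standard [9]. Choi, Choi and Kim [3] apply it to synchronous gradient-push with a fixed matrix and a constant step-size of order $1/M$. Wu, Liu, Magnússon and Johansson [13] use maximum-norm arguments for other asynchronous methods. Our Lemma 2.1 combines these ideas with the boundedness argument of [7].

**Asynchronous Subgradient-Push.** The closest work is [1] and the subsequent article of Assran and Rabbat [2]. The latter studies a re-weighted objective, and takes over the consensus and boundedness theorems without reproving them. Zhang and You [14] and Spiridonoff, Olshevsky and Paschalidis [11] change the step-size rule to remove the bias, so their results concern modified algorithms. We know of no proof of (1.2) other than the one in [1].

### 1.4 Contributions

Our main contribution is a shorter proof that relies on no result of [1].

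| Task | In [1] | Here |
|---|---|---|
| Mixing | Block-matrix expansions and results of Hajnal and Wolfowitz | One walk |
| Consensus | Limit vectors, convolution sums and a quotient estimate | One recursion for a zero-sum error |
| Bounded iterates | Compact level sets and a row-stochastic reformulation | One invariant inequality |
| Convergence | A subsequence of overlapping computations, two error estimates and a contradiction | One recursion for the distance to $x^\star$ |

The proof of (1.2) consists of Chapter 2 and Sections 4.3, 5.3.1 and 5.3.2. The remaining analysis recovers the constant step-size bounds of [1] and sharpens the radius.

### 1.5 Main Results

We work under the assumptions of Section 1.2, with step-sizes at most $\beta/M$. Here $\beta$ is the network constant defined in (3.1). The corresponding requirement in [1] is the stricter bound $m\beta/(2M^2)$.

#### 1.5.1 Constant Step-Size

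For a constant step-size $\alpha$,

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\frac Lm\min\{1,K\}+\mathcal O(\alpha),$$

with an explicit second term. This contains the result stated in [1, Section 1.6.1]. We also recover the numerical constants in [1, Theorems 3 and 4]. For those constants we take $L$ to bound the gradients at the network average as well, as the constant constructed in [1] does.

#### 1.5.2 Diminishing Step-Size

If $\alpha[k]\to0$ and $\sum\alpha[k]=\infty$, then

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\frac Lm\min\{1,K\}.$$

This implies (1.2) for every admissible $L$. Suppose also that the step-sizes are non-increasing and that each agent takes a gradient step in every $\tau$ consecutive indices. Then the factor $\min\{1,K\}$ can be replaced by $(\tau-1)/(\tau+1)$, and no smaller function of $\tau$ alone will do.

### 1.6 Overview

Chapter 2 records two standard facts, and Chapter 3 describes the model. Chapter 4 treats consensus, Chapter 5 treats optimization, and Chapter 6 concludes.

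## CHAPTER 2. Background

**Notation.** The Euclidean norm is $\|\cdot\|$. A boldface state $\boldsymbol u$ is a matrix with one row $u_a\in\mathbb R^d$ for each node $a$. We set $\|\boldsymbol u\|_\Sigma:=\sum_a\|u_a\|$, and call $\boldsymbol u$ *zero-sum* if $\sum_a u_a=0$.

If $\boldsymbol A$ is non-negative and all its columns sum to $c$, the triangle inequality gives $\|\boldsymbol A\boldsymbol u\|_\Sigma\le c\|\boldsymbol u\|_\Sigma$. When $c=1$, the matrix is *column stochastic*, and it preserves $\sum_a u_a$.

**Gradient Step Contraction.** Let $f$ be $m$-strongly convex with an $M$-Lipschitz gradient, and let $0\le h\le 1/M$. Then

$$\|u-v-h(\nabla f(u)-\nabla f(v))\|\le(1-mh)\|u-v\|. \tag{2.1}$$

Indeed, for $f\in C^2$, the map $u\mapsto u-h\nabla f(u)$ has a symmetric Jacobian with eigenvalues in $[0,1-mh]$. The general case follows by mollifying $f$, which preserves $m$ and $M$.

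**Scalar Recursion.** Let $c_k\in[0,1]$ with $\sum c_k=\infty$, and let $(b_k)$ be bounded. Then

$$u_{k+1}\le(1-c_k)u_k+c_kb_k\ \text{ for all large }k\quad\Longrightarrow\quad\limsup u_k\le\limsup b_k. \tag{2.2}$$

Indeed, for any $b>\limsup b_k$, we eventually have $(u_{k+1}-b)_+\le(1-c_k)(u_k-b)_+$. Hence $(u_k-b)_+\to0$.

## CHAPTER 3. System Model

We use the model of [1].

### 3.1 Communication

The agents $1,\dots,n$ are the vertices of a fixed directed graph with a self-loop at every vertex. Agent $i$ has $N_i$ out-neighbours, counting itself, and $N:=\max_iN_i$. The time index advances whenever some agent completes an update. The agents that do so at index $k$ are called *active* at $k$.

### 3.2 Delays

Each agent is active at least once in any $\tau$ consecutive indices $k\ge1$. An active agent sends a message to each out-neighbour, with a delay in $\{0,\dots,\tau^{\rm msg}\}$ that may vary from message to message. Its message to itself has delay $0$. We write

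$$B:=n(\tau+\tau^{\rm msg}),\qquad\beta:=N^{-B}. \tag{3.1}$$

In the notation of [1], $\tau=\overline\tau^{\rm proc}$, $B=n(\overline\tau+1)$ and $\beta=\delta_{min}$.

### 3.3 Augmented Graph

The *nodes* are the pairs $(i,r)$ with $0\le r\le\tau^{\rm msg}$. Node $(i,0)$ is agent $i$. The other nodes are *virtual* and hold the messages in transit. The letters $i,j$ always denote agents, and $a$ denotes any node.

The consensus matrix $\boldsymbol P[k]$ moves mass between nodes as follows.

- A virtual node $(i,r)$ passes everything to $(i,r-1)$.
- An inactive agent keeps everything.
- An active agent $i$ passes the fraction $1/N_i$ to $(j,r)$ for each out-neighbour $j$, where $r$ is the delay of that message.

Thus $\boldsymbol P[k]$ is column stochastic, its non-zero entries are at least $1/N$, and its diagonal entry at every agent is non-zero.

## CHAPTER 4. Asynchronous Consensus using Perturbed Push Sum

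### 4.1 Formulation of Asynchronous Push-Sum

Each agent starts with an arbitrary $w_i[0]\in\mathbb R^d$ and with $y_i[0]=1$. Both variables start at zero on the virtual nodes. Given perturbations $\boldsymbol\eta[k]$ that vanish on the virtual nodes, the iteration is

$$\boldsymbol w[k+1]=\boldsymbol P[k]\big(\boldsymbol w[k]+\boldsymbol\eta[k]\big),\qquad y[k+1]=\boldsymbol P[k]\,y[k],\qquad z_i[k]=\frac{w_i[k]}{y_i[k]}. \tag{4.1}$$

Column stochasticity gives $\sum_ay_a[k]=n$ for all $k$. The network average and the total disagreement are

$$\bar w[k]:=\frac1n\sum_aw_a[k],\qquad D[k]:=\sum_{i=1}^n\|z_i[k]-\bar w[k]\|.$$

### 4.2 Main Results

**Assumption 1** (Communicability). *The graph is strongly connected, and $\tau$ and $\tau^{\rm msg}$ are finite.*

For an integer $T\ge1$ and $\lambda\in[0,1)$, call $(T,\lambda)$ a *mixing pair* if

$$\|\boldsymbol P[k+T-1]\cdots\boldsymbol P[k]\,\boldsymbol e\|_\Sigma\le\lambda\|\boldsymbol e\|_\Sigma$$

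for all $k\ge1$ and all zero-sum $\boldsymbol e$. To such a pair we attach the constant

$$\Gamma:=\frac{2T}{\beta(1-\lambda)}.$$

**Theorem 1** (Consensus under Perturbations). *Under Assumption 1, the following hold.*

*(a) Every agent has $y_i[k]\ge\beta$ for all $k$, and $y_i[k]\ge n\beta$ for $k>B$.*

*(b) $(B,\,1-n\beta)$ is a mixing pair.*

*(c) For every mixing pair and every bounded perturbation sequence,*

$$\limsup_{k\to\infty}D[k]\le\Gamma\,\limsup_{k\to\infty}\max_i\|\eta_i[k]\|.$$

**Remark.** By (b), one may take $\Gamma=2B/(n\beta^2)$ throughout. We allow other mixing pairs only in order to match the constants of [1].

### 4.3 Analysis

**Lemma 1.1** (Every Node Reaches Every Agent). *Under Assumption 1, for $k\ge1$, every entry of $\boldsymbol\Phi:=\boldsymbol P[k+B-1]\cdots\boldsymbol P[k]$ in the row of an agent is at least $\beta$.*

*Proof.* A walk of $B$ steps along non-zero entries of the successive factors contributes at least $N^{-B}=\beta$ to the product. It therefore suffices to find one such walk from a given node to a given agent.

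From any node, we reach some agent within $\tau^{\rm msg}$ steps. From an agent, we reach any chosen out-neighbour within $\tau+\tau^{\rm msg}$ steps: wait at most $\tau-1$ steps until the agent is active, leave with its message in one step, and travel for at most $\tau^{\rm msg}$ more. At most $n-1$ such moves lead to the target agent. We thus arrive within $B$ steps, and stay on the self-loop for the remaining time. ∎

*Proof of Theorem 1.* (a) For $k\le B$, the self-loop gives $y_i[k]\ge N^{-k}\ge\beta$. For $k>B$, Lemma 1.1 gives $y_i[k]\ge\beta\sum_ay_a[k-B]=n\beta$.

(b) Subtract $\beta$ from every entry in the $n$ agent rows of $\boldsymbol\Phi$. The result is non-negative, has column sums $1-n\beta$, and acts on zero-sum states exactly as $\boldsymbol\Phi$ does.

(c) Let $\bar\eta[k]:=\frac1n\sum_a\eta_a[k]$, so that $\bar w[k+1]=\bar w[k]+\bar\eta[k]$. Define

$$e_a[k]:=w_a[k]-y_a[k]\,\bar w[k],\qquad v_a[k]:=\eta_a[k]-y_a[k]\,\bar\eta[k].$$

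Then $\boldsymbol e[k]$ is zero-sum and $\|\boldsymbol v[k]\|_\Sigma\le2n\max_i\|\eta_i[k]\|$. By (4.1),

$$\boldsymbol e[k+1]=\boldsymbol P[k]\big(\boldsymbol e[k]+\boldsymbol v[k]\big).$$

Iterating $T$ times gives, for $k\ge1$,

$$\|\boldsymbol e[k+T]\|_\Sigma\le\lambda\|\boldsymbol e[k]\|_\Sigma+2n\sum_{s=k}^{k+T-1}\max_i\|\eta_i[s]\|.$$

Apply (2.2) with $c_k=1-\lambda$ along each residue class modulo $T$. This yields

$$\limsup\|\boldsymbol e[k]\|_\Sigma\le\frac{2nT}{1-\lambda}\,\limsup\max_i\|\eta_i[k]\|.$$

Finally, (a) gives $D[k]=\sum_i\|e_i[k]\|/y_i[k]\le\|\boldsymbol e[k]\|_\Sigma/(n\beta)$ for $k>B$. ∎

## CHAPTER 5. Asynchronous Subgradient Push

### 5.1 Formulation of Asynchronous Subgradient Push

The optimization algorithm is (4.1) with

$$\eta_i[k]=-\alpha[k]\,\delta_i[k]\,\nabla f_i(z_i[k]), \tag{5.1}$$

where $\delta_i[k]\in\{0,1\}$ records whether agent $i$ takes a gradient step at index $k$. Setting $\boldsymbol x[k]:=\boldsymbol w[k]+\boldsymbol\eta[k]$ and $\delta_i[0]:=0$ gives Algorithm 7 of [1].

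In the algorithm as executed, $\delta_i[k]=1$ exactly when $i$ is active. The model of [1] also allows a step to be recorded at another index between the same two updates. Theorem 2 below holds for arbitrary indicators, so it covers every such convention. Define

$$\theta:=\begin{cases}0&\text{if }\delta_i[k]=1\text{ for all }i\text{ and all large }k,\\1&\text{otherwise.}\end{cases}$$

If $\tau=1$ or $n=1$, every agent updates at every index. For the algorithm of [1] we therefore have $\theta\le\min\{1,K\}$.

### 5.2 Main Results

**Assumption 2** (Convexity and Smoothness). *Each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient, where $0<m\le M$.*

Write

$$G[k]:=\max_i\|\nabla f_i(z_i[k])\|,\qquad L_\infty:=\limsup_{k\to\infty}G[k].$$

**Theorem 2** (Convergence of Asynchronous Subgradient Push). *Suppose that Assumptions 1 and 2 hold, and that*

$$0<\alpha[k]\le\beta/M,\qquad\sum_k\alpha[k]=\infty,\qquad\alpha[k]\to\alpha\ge0.$$

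*Then $G[k]$ is bounded. For every mixing pair and every agent $i$,*

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\theta\,\frac{L_\infty}m+\Big(1+\frac M{nm}\Big)\Gamma L_\infty\alpha. \tag{5.2}$$

The next two corollaries concern the algorithm of [1], for which $\theta\le\min\{1,K\}$.

**Corollary 2.1** (Diminishing Step-Size; contains [1, Theorem 2]). *In Theorem 2, let $\alpha=0$, and let $L$ be any positive number with $L\ge L_\infty$. If $K=0$, then $z_i[k]\to x^\star$. If $K\ge1$, then*

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\frac Lm<\frac Lm\sqrt{2K}.$$

**Corollary 2.2** (Constant Step-Size; contains [1, Theorems 3 and 4]). *In Theorem 2, let $\alpha[k]\equiv\alpha$. Let $L>0$ bound both $\|\nabla f_i(z_i[k])\|$ and $\|\nabla f_i(\bar w[k])\|$ for all $i$ and all $k\ge1$. Let $C$ and $q$ be the consensus constants of [1], recalled in Section 5.3.3.*

*(a) If $K\ge1$, then*

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|<\frac Lm\sqrt{2K}+\frac{\alpha CL}{1-q}.$$

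*(b) If $K=0$, $\rho>0$, and*

$$\alpha\le\frac{m\rho^2}{nL^2\Big(\tau^2+\frac{2\tau MC\sqrt d}{m(1-q)}\Big)},$$

*then*

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|<\sqrt{\frac{2L\rho}m}+\frac{\alpha CL}{1-q}.$$

**Remark** (The Constant $L$). Theorem 2 and Corollary 2.1 involve only the gradients at the agents' own estimates. Corollary 2.2 uses the gradients at the average solely to obtain $\|\bar w[k]-x^\star\|\le L/m$, an inequality that the proof of [1, Lemma 5.4] also uses. The explicit constant in the proof of [1, Theorem 5] meets this requirement, since it bounds every $\nabla f_i$ on a ball containing the estimates and their averages. So does the constant in Lemma 2.1 below.

**Theorem 3** (Sharp Radius). *In Theorem 2, let $\alpha[k]$ be non-increasing with limit $0$. Suppose that each agent has $\delta_i[k]=1$ at least once in any $\tau$ consecutive indices $k\ge1$. Then*

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\frac{\tau-1}{\tau+1}\cdot\frac{L_\infty}m.$$

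*For every $\tau$, equality holds in an instance with $n=\tau+1$ and $L_\infty>0$.*

### 5.3 Analysis

We first confine the estimates to a ball, which bounds the gradients and lets us apply Theorem 1. The average then performs gradient descent on $F/n$ with a bounded error. Throughout, $r[k]:=\|\bar w[k]-x^\star\|$.

#### 5.3.1 Preliminaries

**Lemma 2.1** (Bounded Iterates and Gradients). *Suppose that Assumptions 1 and 2 hold and that $0<\alpha[k]\le\beta/M$. Put*

$$R:=\max_i\max\Big\{\|w_i[0]-x^\star\|,\ \frac{\|\nabla f_i(x^\star)\|}m\Big\}.$$

*Then all $z_i[k]$ and $\bar w[k]$ lie in the closed ball of radius $R$ about $x^\star$. On this ball, every $\nabla f_j$ has norm at most $(M+m)R$.*

*Proof.* We show by induction that every node satisfies

$$\|w_a[k]-y_a[k]\,x^\star\|\le R\,y_a[k]. \tag{5.3}$$

This holds at $k=0$. A gradient step replaces $w_i=y_iz_i$ by $y_i(z_i-h\nabla f_i(z_i))$, where $h=\alpha[k]/y_i[k]\le1/M$ by Theorem 1(a). By (2.1),

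$$\|z_i-h\nabla f_i(z_i)-x^\star\|\le(1-mh)R+h\|\nabla f_i(x^\star)\|\le R.$$

So the gradient step preserves (5.3). Multiplying both $\boldsymbol w$ and $y$ by the non-negative matrix $\boldsymbol P[k]$ also preserves it, by the triangle inequality.

Dividing (5.3) by the weight bounds $z_i[k]$, and summing (5.3) over all nodes bounds $\bar w[k]$. On the ball, $\|\nabla f_j\|\le MR+\|\nabla f_j(x^\star)\|\le(M+m)R$. ∎

#### 5.3.2 Proof of Theorem 2

By Lemma 2.1, $G[k]$ is bounded. Since $\|\eta_i[k]\|\le\alpha[k]G[k]$, Theorem 1(c) gives

$$\limsup D[k]\le\Gamma L_\infty\alpha. \tag{5.4}$$

Summing (4.1) over the nodes gives

$$\bar w[k+1]=\bar w[k]-\frac{\alpha[k]}n\sum_i\delta_i[k]\,\nabla f_i(z_i[k]). \tag{5.5}$$

Replace each $\delta_i[k]$ by $1$, and then each $z_i[k]$ by $\bar w[k]$. For large $k$, the resulting error is

$$\Big\|\frac1n\sum_i\delta_i[k]\nabla f_i(z_i[k])-\frac1n\nabla F(\bar w[k])\Big\|\le\theta\,G[k]+\frac MnD[k].$$

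The function $F/n$ is $m$-strongly convex, and its gradient is $M$-Lipschitz and vanishes at $x^\star$. Hence (2.1) gives, for large $k$,

$$r[k+1]\le(1-m\alpha[k])\,r[k]+\alpha[k]\Big(\theta\,G[k]+\frac MnD[k]\Big).$$

By (2.2) with $c_k=m\alpha[k]$, together with (5.4),

$$\limsup r[k]\le\theta\,\frac{L_\infty}m+\frac M{nm}\Gamma L_\infty\alpha. \tag{5.6}$$

Since $\|z_i[k]-x^\star\|\le r[k]+D[k]$, adding (5.4) and (5.6) proves (5.2). ∎

Corollary 2.1 is the case $\alpha=0$. The step-sizes of [1, Theorem 2] satisfy its hypotheses: square-summability forces $\alpha[k]\to0$, and $\alpha[k]\le\alpha[0]\le m\beta/(2M^2)\le\beta/M$. This completes the proof of the main theorem of [1].

#### 5.3.3 Proof of Corollary 2.2

We first recall how $C$ and $q$ are defined in [1], where $C$ is also written $\widetilde C$. The ergodicity coefficient of a column stochastic matrix is

$$\lambda(\boldsymbol\Phi):=1-\min_{b,c}\sum_a\min\{\Phi_{ab},\Phi_{ac}\}.$$

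The thesis takes $T=(\psi+1)(\tau+\tau^{\rm msg})$, where $\psi\ge n$ counts certain zero patterns of matrices. It takes $\lambda<1$ to bound the coefficients of all products of $T$ consecutive consensus matrices. Such a $\lambda$ exists by Lemma 1.1, because $T\ge B$. It then sets $q=\lambda^{1/T}$ and $C=2C_0/\beta$, with $C_0$ chosen so that

$$\lambda^{\lfloor t/T\rfloor}\le C_0\,q^t\qquad\text{for all integers }t\ge0. \tag{5.7}$$

Dobrushin's inequality [10] states that $\|\boldsymbol\Phi v\|_1\le\lambda(\boldsymbol\Phi)\|v\|_1$ for every real vector $v$ whose entries sum to zero. For a zero-sum state $\boldsymbol e$, apply it to $v=\boldsymbol eu$ and average over the unit vectors $u\in\mathbb R^d$. The average of $|\langle e_a,u\rangle|$ is a fixed positive multiple of $\|e_a\|$, so $(T,\lambda)$ is a mixing pair. Summing (5.7) over $t$ gives $T/(1-\lambda)\le C_0/(1-q)$, that is,

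$$\Gamma\le\frac C{1-q}.$$

Now let $r_\infty:=\limsup r[k]$. By (5.4),

$$\limsup\|z_i[k]-x^\star\|\le r_\infty+\frac{\alpha CL}{1-q}.$$

Strong convexity gives $m\,r[k]\le\|\nabla F(\bar w[k])\|/n\le L$. Thus $r_\infty\le L/m$, which proves (a).

In case (b), we have $\theta=0$, and the step-size condition implies $\alpha\le m^2\rho^2/(L^2M\Gamma)$. Hence (5.6) gives $r_\infty\le m\rho^2/L$. Multiplying this by $r_\infty\le L/m$ shows that $r_\infty\le\rho$. Therefore $r_\infty^2\le\rho L/m<2L\rho/m$, which proves (b). ∎

#### 5.3.4 Proof of Theorem 3

By (5.4) and (5.5), $z_i[s]-\bar w[k]\to0$ as $k\to\infty$, uniformly for $k\le s<k+\tau$. Summing (5.5) over this window gives

$$\bar w[k+\tau]=\bar w[k]-\frac1n\sum_ip_i\nabla f_i(\bar w[k])+o(\alpha[k]),\qquad p_i:=\sum_{s=k}^{k+\tau-1}\alpha[s]\,\delta_i[s]. \tag{5.8}$$

Put $\sigma:=\frac{\tau-1}{\tau+1}$ and $h:=\frac{\tau+1}2\alpha[k]$. The hypotheses give $\alpha[k+\tau]\le p_i\le\tau\alpha[k]$, so

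$$|p_i-h|\le\sigma h+\alpha[k]-\alpha[k+\tau].$$

We also have $\|\nabla f_i(\bar w[k])\|\le L_\infty+o(1)$, and $h\le1/M$ for large $k$. Replacing each $p_i$ by $h$ in (5.8) and applying (2.1) to $F/n$ yields

$$r[k+\tau]\le(1-mh)\,r[k]+L_\infty\big(\sigma h+\alpha[k]-\alpha[k+\tau]\big)+o(h).$$

Consequently $u[k]:=r[k]+L_\infty\alpha[k]$ satisfies

$$u[k+\tau]\le(1-mh)\,u[k]+h\big(\sigma L_\infty+o(1)\big).$$

By monotonicity, $\sum\alpha[k]$ diverges along each residue class modulo $\tau$. So (2.2) gives $\limsup r[k]\le\sigma L_\infty/m$. Since $D[k]\to0$, the stated bound follows.

For equality, take the complete graph on $n=\tau+1$ agents, with $d=1$ and $\alpha[k]=\beta/(2k+2)$. Let

$$f_1(x)=\tfrac12(x-1)^2,\qquad f_i(x)=\tfrac12(x+1)^2\quad(i\ge2).$$

Then $m=M=1$ and $x^\star=-\sigma$. Let agent $1$ update at every index and the other agents at the multiples of $\tau$. We have $p_1=\tau\alpha[k]+o(\alpha[k])$ and $p_i=\alpha[k]+o(\alpha[k])$ for $i\ge2$, so (5.8) becomes

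$$\bar w[k+\tau]=\Big(1-\frac{2\tau}n\alpha[k]\Big)\bar w[k]+o(\alpha[k]).$$

By (2.2), $|\bar w[k]|\to0$, and hence every $z_i[k]\to0$. Thus $L_\infty=1$ and $|z_i[k]-x^\star|\to\sigma$. ∎

## CHAPTER 6. Summary and Extensions to Future Work

For smooth, strongly convex local objectives on a strongly connected network with bounded delays, the convergence theorem of [1] follows from three elementary facts. Small gradient steps and mixing both preserve a ball about $x^\star$. Mixing contracts the zero-sum error. The average performs gradient descent with an error controlled by the gradient bound and the disagreement. When the step-sizes vanish and are non-summable, the whole sequence therefore approaches the ball of radius $L/m$ about $x^\star$.

Two quantitative questions remain. We have not optimized $\Gamma$, whose explicit value is exponential in the number of agents and in the delays. Theorem 3 gives the best constant that depends on $\tau$ alone, and it would be useful to know the best constant for each fixed pair $(n,\tau)$.
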